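# Existence of Wardrop-Type Equilibria under Nondecreasing Side Constraints: A Characterization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson and Patriksson showed that solutions to a traffic assignment model with nondecreasing side constraints obey a Wardrop-type principle: no route in use costs more than an alternative with spare capacity. Their guarantee that a solution exists rests on convexity, which common junction capacity formulas lack. We determine how far convexity can be relaxed. Say that a continuous, nondecreasing constraint function has a *step* if, as a single link flow grows, the function is first negative and then zero on an interval. If no side constraint has a step, then every strictly feasible model with continuous costs has a flow that obeys the principle and is supported by link queues. For separable affine costs, this flow can be chosen to cost at most $4/3$ times as much as any given strictly feasible flow.

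Our main results are matching counterexamples. Take any constraint function that has a step and is regular, in the sense that it changes sign wherever it vanishes on a ray from the origin. From copies of it we build strictly feasible models in which every feasible flow violates the principle by an arbitrarily large prescribed factor, although the costs are affine, strongly monotone and arbitrarily close to separable. We also build models with separable affine costs in which the ratio $4/3$ is replaced by ratios approaching $2$, the worst possible value. Among regular constraint functions, the absence of steps is thus necessary and sufficient for each of the two guarantees.

**Keywords:** Traffic Assignment, Asymmetric Costs, Nonconvex Side Constraints, Wardrop-Type Equilibrium, Queue Equilibrium, Price of Stability.

## 1 Introduction and motivation

In a user equilibrium, nobody can gain by changing route (Wardrop [15]). When flows are restricted, a cheaper route may be full, and the least one can ask of an equilibrium is that nobody can gain by changing to a route that still has room. We study when this requirement can be met.

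Consider a strongly connected network with link set $\mathcal A$ and fixed demands between origin–destination (O-D) pairs. A simple route $r$ has flow $h_r$ and link incidence vector $\chi_r$. The link flows $f=\sum_r h_r\chi_r$ that meet the demands form a polytope $F$. The link cost mapping $t$ is positive and continuous, the cost of route $r$ is $c_r=t(f)^{\mathrm T}\chi_r$, and the total travel cost is $C(f)=t(f)^{\mathrm T}f$. Affine and polynomial costs will always have nonnegative coefficients.

By a *constraint function* we mean a continuous function $\varphi:\Re^m_+\to\Re$ that is nondecreasing in each argument. A *copy* of $\varphi$ is a side constraint $\varphi(f_{a_1},\dots,f_{a_m})\le0$ on $m$ distinct links. A model has finitely many side constraints

$$g_k(f)\le0,\qquad k\in\mathcal K,$$

each of which is a copy of some constraint function, and $G$ denotes the set of nonnegative vectors that satisfy them. A flow $\bar f\in F$ is *strictly feasible* if $g_k(\bar f)<0$ for all $k$. A model is strictly feasible if it has such a flow.

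Larsson and Patriksson [8] study, for continuously differentiable $g_k$, the problem of finding $f^*\in F\cap G$ such that

**[TAP-VIP-SC-F]**

$$t(f^*)^{\mathrm T}(f-f^*)\ge0,\qquad\forall f\in F\cap G.$$

Under a constraint qualification, a solution is a Wardrop equilibrium for the link costs $t_a+q_a$, where

$$q_a=\sum_{k\in\mathcal K}\beta_k\frac{\partial g_k(f^*)}{\partial f_a},\qquad \beta_k\ge0,\quad\beta_kg_k(f^*)=0.\tag{1.1}$$

For nondecreasing constraints they deduce that no used route is dearer than an unsaturated one [8, Theorem 2.10], and they interpret $q$ as a vector of link queueing delays [8, Theorem 3.3]; see also [9]. Maugeri [10] takes the former property as the definition of an equilibrium. The existence of a solution is a standing assumption in [8], justified by the theorem of Hartman and Stampacchia [6] when $F\cap G$ is convex.

Junction capacities are often not convex. Let $z_1$ be a major stream and $z_2$ a minor stream that crosses it. A gap acceptance formula of the type due to Siegloch [13] gives

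$$\varphi(z)=z_2-u\,e^{-\tau z_1},\qquad u,\tau>0,\tag{1.2}$$

whose feasible region lies below a strictly convex curve. If a few vehicles get through however heavy the major stream is, one obtains instead

$$\varphi(z)=z_2-\max\{u_0,\;u\,e^{-\tau z_1}\},\qquad 0<u_0<u.\tag{1.3}$$

Earlier results leave the existence question open for such constraints. If $t$ is a gradient, one can minimize the objective of Beckmann *et al.* [1], but asymmetric costs provide no such objective. Bernstein and Smith [2] define equilibria through small route changes and obtain existence for a class of lower semicontinuous costs. Index theory gives Karush–Kuhn–Tucker points on sufficiently regular regions with nonzero Euler characteristic (Simsek *et al.* [14]), a condition that depends on the whole network and its demands. Closest to our subject is the work of Graf and Harks [5] on dynamic assignment. They show that volume constraints can produce a nonconvex feasible set on which the variational inequality approach fails, and they prove existence for equilibria defined by admissible deviations. As for efficiency, Correa *et al.* [4] show that under link capacities and separable costs, some equilibrium satisfies the bounds known from unconstrained networks [11, 12].

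We identify the property of a constraint function that decides both existence and efficiency in the static model. It is the absence of a *step* (Definition 2.3). Convex functions have no step, and neither has (1.2), while (1.3) has one. For strictly feasible models built from copies of a regular constraint function, the results are as follows.

| | No step | A step |
|---|---|---|
| Asymmetric costs | An equilibrium always exists. | Even approximate equilibria can fail to exist, with nearly separable affine costs. |
| Worst-case cost ratio of the best equilibrium to a strictly feasible flow, for separable affine costs | $4/3$ | $2$ |
| The same, for separable polynomials of degree $p$ | $\bigl(1-p(p+1)^{-(p+1)/p}\bigr)^{-1}$ | $p+1$ |

The right-hand column holds for *every* regular function with a step. We know of no earlier necessary and sufficient condition of this kind.

Section 2 defines the equilibria and gives two small examples. Section 3 proves existence and shows how to modify (1.1) in the absence of convexity. Section 4 contains the general counterexamples and the resulting characterizations.

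## 2 Equilibrium concepts for nonconvex side constraints

We first express spare capacity without using derivatives. Unit vectors are denoted by $e_a$ or $e_i$.

**Definition 2.1** (blocked link and open route). *Let $f\in G$. A link $a$ is* blocked *at $f$ if $f+\varepsilon e_a\notin G$ for every $\varepsilon>0$. A route $r$ is* open *at $f$ if $f+\varepsilon\chi_r\in G$ for some $\varepsilon>0$.*

Since the constraints are nondecreasing, an open route contains no blocked link. For the same reason, a small amount of flow can be moved onto an open route from any used route of its O-D pair without leaving $F\cap G$.

In [8, Definition 2.9], a link $a$ is *saturated* if $g_k(f)=0$ and $\partial g_k(f)/\partial f_a>0$ for some $k$, and a route is *unsaturated* if it has no such link. A saturated link is blocked, so an open route is unsaturated. For link capacities the notions coincide.

**Definition 2.2** (equilibria). *Let $f\in F\cap G$, with route flows $h$.*

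**(a)** *For $\alpha\ge1$, the flow is an* $\alpha$-approximate Wardrop-type equilibrium *if, for all routes $r,s$ of the same O-D pair,*

$$h_s>0\ \text{ and }\ r\text{ is open}\quad\Longrightarrow\quad c_s\le\alpha c_r.\tag{2.1}$$

*For $\alpha=1$ it is a* Wardrop-type equilibrium.

**(b)** *The pair $(f,q)$ is a* link queue equilibrium *if $q\ge0$, every link with $q_a>0$ is blocked, and*

$$(t(f)+q)^{\mathrm T}(f'-f)\ge0,\qquad\forall f'\in F.\tag{2.2}$$

Condition (2.2) says that the used routes are shortest for the costs $t(f)+q$. Open routes carry no delay, so a link queue equilibrium is a Wardrop-type equilibrium. A solution to [TAP-VIP-SC-F] is also one, as is any feasible flow that satisfies the principle of [8, Theorem 2.10(c)]. A model without Wardrop-type equilibria therefore has none of these.

**Definition 2.3** (step and regularity). *A constraint function $\varphi$ has a* step *if there are $z\in\Re^m_+$, an index $i$ and numbers $0<s_1<s_2$ such that*

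$$\varphi(z)<0=\varphi(z+s_1e_i)=\varphi(z+s_2e_i).$$

*It is* regular *if $\varphi(z)=0$ implies that $\varphi(\sigma z)<0$ for $0\le\sigma<1$ and $\varphi(\sigma z)>0$ for $\sigma>1$.*

A constraint function has no step if it is convex, real analytic, or strictly increasing in each argument. Regularity means that a flow at capacity becomes slack when scaled down and infeasible when scaled up. Both (1.2) and (1.3) are regular. We use regularity only in Section 4.

For symmetric costs, steps do not affect existence. The following observation is the usual potential argument [1, 12].

**Proposition 2.4** (symmetric costs). *If $t=\nabla T$ and $F\cap G\neq\emptyset$, then a Wardrop-type equilibrium exists. For separable polynomial costs of degree at most $p$, it can be chosen so that $C(f)\le(p+1)C(\bar f)$ for all $\bar f\in F\cap G$.*

**Proof.** Let $f$ minimize $T$ over $F\cap G$. Moving flow from a used route to a cheaper open route would preserve feasibility and decrease $T$, so (2.1) holds with $\alpha=1$. In the polynomial case, take $T(f)=\sum_a\int_0^{f_a}t_a(s)\,ds$, which satisfies $T\le C\le(p+1)T$. □

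The next example explains our choice of equilibrium concepts. Even without steps, one can retain neither (1.1) nor stability against all feasible route changes.

**Example 2.5** (failure of the stronger concepts). A demand of $6$ uses three parallel links, indexed modulo $3$, with

$$t_i(f)=1+2f_i+3f_{i+1},\qquad g(f)=f_1f_2+f_2f_3+f_3f_1-10.$$

The costs are strongly monotone. The unique unconstrained equilibrium $(2,2,2)$ is infeasible, so a feasible improving route change exists whenever $g(f)<0$.

Suppose that $g(f)=0$. Then all three links are used and their flows are not all equal. By symmetry, let $f_1$ be the largest. If $f_2\ge f_3$, then $t_3-t_2=3f_1-2f_2-f_3>0$. Otherwise, $t_3-t_1=f_1+2f_3-3f_2>0$. In both cases some link $i$ has $t_i<t_3$ and $f_i\ge f_3$.

Moving an amount $\varepsilon$ from link $3$ to link $i$ changes $g$ by $\varepsilon(f_3-f_i)-\varepsilon^2<0$, so the move is feasible. Moreover, $\partial g/\partial f_i\le\partial g/\partial f_3$, so no delays of the form (1.1) support $f$. In particular, [TAP-VIP-SC-F] has no solution.

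With a step, even (2.1) may be unattainable.

**Example 2.6** (no Wardrop-type equilibrium). A demand of $7$ uses four parallel links, indexed modulo $4$, with

$$t_i(f)=1+3f_i+4f_{i+1}+2f_{i+2},\qquad\min\{f_1,f_3\}\le1,\quad\min\{f_2,f_4\}\le1.$$

The symmetric part of the Jacobian is the identity plus twice the all-ones matrix, so the costs are strongly monotone. Every feasible flow has an index $i$ with $f_{i+2},f_{i+3}\le1$. Link $i+1$ is then open, and

$$t_i-t_{i+1}=3f_i+f_{i+1}-2f_{i+2}-2f_{i+3}\ge5-4>0.$$

An equilibrium must thus have $f_i=0$. The same argument then applies to the index $i+1$ and gives $f_{i+1}=0$, so the demand is not met.

## 3 Existence of equilibrium link queueing delays

For convex constraints, multipliers are bounded by comparing a solution with a strictly feasible flow $\bar f$. This works because the gradient of an active constraint points away from $\bar f$. Without convexity it need not do so, and we instead place the queues on links that carry more flow than they do in $\bar f$. Replacing the normals of a nonconvex set by another pricing rule is an idea from general equilibrium theory (e.g., Bonnisseau and Cornet [3]).

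The difficulty is that the chosen links must be blocked, while the set of flows at which a link is blocked need not be closed. The following lemma makes a selection that survives passage to limits. For $R\subseteq\mathcal A$, define

$$f^R_a=\begin{cases}f_a,&a\in R,\\ \min\{f_a,\bar f_a\},&a\notin R.\end{cases}\tag{3.1}$$

**Lemma 3.1** (a closed selection of blocked links). *Let $g:\Re_+^{|\mathcal A|}\to\Re$ be continuous, nondecreasing and without a step, and let $g(\bar f)<0$. There are closed sets $P_a\subseteq\Re_+^{|\mathcal A|}$, $a\in\mathcal A$, such that:*

**(a)** *every $f$ with $g(f)\ge0$ belongs to some $P_a$;*

**(b)** *if $f\in P_a$, then $f_a>\bar f_a$ and $g(f+\varepsilon e_a)>0$ for all $\varepsilon>0$.*

**Proof.** Put $\eta=-g(\bar f)$ and $\gamma_R(f)=g(f^R)$. These numbers are continuous in $f$ and nondecreasing in $R$, with $\gamma_\emptyset(f)\le-\eta$ and $\gamma_{\mathcal A}(f)=g(f)$. Define

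$$P_a=\Bigl\{\,f\ \Bigm|\ [-\eta,0]\subseteq\bigcup_{R\ni a}\bigl[\gamma_{R\setminus\{a\}}(f),\,\gamma_R(f)\bigr]\Bigr\}.$$

For each fixed level in $[-\eta,0]$, the set of $f$ for which the union contains that level is closed. The set $P_a$ is the intersection of these sets, and is therefore closed.

To prove (a), let $g(f)\ge0$. List as $0=\tau_0>\tau_1>\dots>\tau_N$ the numbers in $(-\eta,0]$ that equal zero or some $\gamma_R(f)$, and put $\tau_{N+1}=-\eta$. Choose an inclusion-minimal set $R_0$ with $\gamma_{R_0}(f)\ge\tau_0$. For $j=1,\dots,N$, choose an inclusion-minimal $R_j\subseteq R_{j-1}$ with $\gamma_{R_j}(f)\ge\tau_j$.

Since $\gamma_\emptyset(f)<\tau_N$, the set $R_N$ contains a link $a$, and this link belongs to every $R_j$. Minimality gives $\gamma_{R_j\setminus\{a\}}(f)<\tau_j$, and hence $\gamma_{R_j\setminus\{a\}}(f)\le\tau_{j+1}$. The interval associated with $R_j$ thus contains $[\tau_{j+1},\tau_j]$ for every $j$. It follows that $f\in P_a$.

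To prove (b), let $f\in P_a$. One of the finitely many intervals contains a sequence of negative numbers tending to zero. For the corresponding set $R$,

$$g(f^{R\setminus\{a\}})<0\le g(f^R).$$

The two arguments must differ, so $f_a>\bar f_a$ and $f^R=f^{R\setminus\{a\}}+(f_a-\bar f_a)e_a$. If $g(f^R+\varepsilon e_a)\le0$ for some $\varepsilon>0$, then $g$ vanishes at both $f^R$ and $f^R+\varepsilon e_a$, which is a step. Hence $g(f+\varepsilon e_a)\ge g(f^R+\varepsilon e_a)>0$. □

**Theorem 3.2** (existence of link queue equilibria). *Suppose that no side constraint has a step, and let $\bar f$ be strictly feasible. For every continuous cost mapping $t$ there is a link queue equilibrium $(f,q)$ such that $f_a>\bar f_a$ whenever $q_a>0$, and*

$$t(f)^{\mathrm T}(\bar f-f)\ge0.\tag{3.2}$$

**Proof.** Let $g=\max_kg_k$. On a line parallel to a coordinate axis and containing a point with $g<0$, each $g_k$ has at most one zero. Hence $g$ has no step, and Lemma 3.1 applies. By compactness there is $\delta>0$ such that $f_a-\bar f_a\ge\delta$ for all $a$ and all $f\in F\cap P_a$. Choose

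$$B>\delta^{-1}\max_{f\in F}t(f)^{\mathrm T}(\bar f-f),\tag{3.3}$$

and let $Q=\{q\ge0\mid\sum_aq_a\le B\}$. For $f\in F$, let $Q(f)$ consist of those $q\in Q$ for which

$$q_a>0\ \Longrightarrow\ f\in P_a,\qquad\qquad g(f)>0\ \Longrightarrow\ \sum_aq_a=B.$$

This set is convex, and it is nonempty by Lemma 3.1(a). Its graph is closed because the sets $P_a$ are closed and $g$ is continuous. The correspondence

$$(f,q)\ \mapsto\ \Bigl(\arg\min_{f'\in F}\,(t(f)+q)^{\mathrm T}f'\Bigr)\times Q(f)$$

on the compact convex set $F\times Q$ thus has nonempty convex values and a closed graph. By Kakutani's theorem [7] it has a fixed point $(f,q)$, which satisfies (2.2). Taking $f'=\bar f$ gives

$$0\le\delta\sum_aq_a\le q^{\mathrm T}(f-\bar f)\le t(f)^{\mathrm T}(\bar f-f)<\delta B.$$

This proves (3.2). It also shows that $\sum_aq_a<B$, so $g(f)\le0$. By Lemma 3.1(b), each link with $q_a>0$ is blocked and has $f_a>\bar f_a$. □

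The problem [TAP-VIP-SC-F] asks for one flow that satisfies (3.2) against all feasible flows, which Example 2.5 shows to be impossible in general. Theorem 3.2 lets the equilibrium depend on the flow it is compared with. This suffices for the efficiency argument of Correa *et al.* [4]. Put

$$b_p=\max_{0\le z\le1}z(1-z^p)=p(p+1)^{-(p+1)/p}.$$

**Corollary 3.3** (efficiency without steps). *Suppose that no side constraint has a step and that the costs are separable polynomials of degree at most $p$, where $p\ge1$. For every strictly feasible $\bar f$ there is a link queue equilibrium with $C(f)\le(1-b_p)^{-1}C(\bar f)$.*

**Proof.** For $x,y\ge0$ and $0\le j\le p$ we have $(x^j-y^j)y\le b_px^{j+1}$. Hence (3.2) yields

$$C(f)\le t(f)^{\mathrm T}\bar f=C(\bar f)+\sum_a\bigl(t_a(f_a)-t_a(\bar f_a)\bigr)\bar f_a\le C(\bar f)+b_pC(f).\qquad\square$$

The factor is $4/3$ for $p=1$. It cannot be reduced even when the side constraints never bind [11].

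To confine the queues to links that are saturated in the sense of [8], we need a differential version of the absence of steps.

**Definition 3.4** (transversality). *A continuously differentiable constraint function $\varphi$ is* transversal *if $\varphi(z)<0=\varphi(z+se_i)$ implies $\partial\varphi(z+se_i)/\partial z_i>0$.*

Continuously differentiable convex constraint functions are transversal, as are (1.2) and the function in Example 2.5. We write $(x)_+=\max\{x,0\}$.

**Theorem 3.5** (a modified delay formula). *Suppose that all side constraints are copies of transversal functions, and let $\bar f$ be strictly feasible. There are $f\in F\cap G$ and $\beta\ge0$, with $\beta_kg_k(f)=0$ for all $k$, such that (2.2) and (3.2) hold for*

$$q_a=(f_a-\bar f_a)_+\sum_{k\in\mathcal K}\beta_k\frac{\partial g_k(f)}{\partial f_a},\qquad a\in\mathcal A.\tag{3.4}$$

*In particular, no used route is dearer than an unsaturated route of its O-D pair.*

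**Proof.** Define continuous vectors $w_k(f)$ by

$$w_{ka}(f)=(f_a-\bar f_a)_+\Bigl(\frac{\partial g_k(f)}{\partial f_a}+(g_k(f))_+\Bigr).$$

Then $w_k(f)^{\mathrm T}(f-\bar f)\ge0$. We claim that the inequality is strict when $g_k(f)\ge0$. If $g_k(f)>0$, then $f_a>\bar f_a$ for some $a$, which proves the claim.

If $g_k(f)=0$, take an inclusion-minimal $R$ with $g_k(f^R)=0$. It is nonempty, and any $a\in R$ satisfies $g_k(f^{R\setminus\{a\}})<0$. Hence $f_a>\bar f_a$, and transversality gives $\partial g_k(f^R)/\partial f_a>0$. Since $g_k(f+\varepsilon e_a)\ge g_k(f^R+\varepsilon e_a)$, with equality at $\varepsilon=0$, we also have $\partial g_k(f)/\partial f_a>0$. The claim follows.

By compactness there is $\delta>0$ such that $w_k(f)^{\mathrm T}(f-\bar f)\ge\delta$ whenever $f\in F$ and $g_k(f)\ge0$. Choose $B$ as in (3.3). A variational inequality with a continuous mapping on a compact convex set has a solution [6]. Apply this on $F\times[0,B]^{|\mathcal K|}$ to the mapping

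$$(f,\beta)\ \mapsto\ \Bigl(t(f)+\sum_k\beta_kw_k(f),\ \bigl(-g_k(f)\bigr)_{k\in\mathcal K}\Bigr).$$

At a solution, $\beta_k>0$ implies $g_k(f)\ge0$, and $g_k(f)>0$ implies $\beta_k=B$. Comparison with $\bar f$ gives

$$\delta\sum_k\beta_k\le t(f)^{\mathrm T}(\bar f-f)<\delta B.$$

Thus (3.2) holds, $f$ is feasible, and $\beta_kg_k(f)=0$ for all $k$. Finally, $\sum_k\beta_kw_k(f)$ reduces to (3.4), which vanishes on unsaturated links. □

## 4 Side constraints with a step

We now show that every regular constraint function with a step destroys both existence and the bound of Corollary 3.3. The construction uses two kinds of O-D pairs, called *major* and *minor* after the streams in (1.3). We write $x_\nu$ for the share of its pair's demand carried by a major route $\nu$, and $y_r$ for the corresponding share on a minor route $r$.

A *barring pattern* specifies major pairs and their routes, minor pairs with two routes each, and a relation "$\nu$ bars $r$" between major and minor routes. Given a threshold $\theta$, a major route is *available* if $y_r\le\theta$ for every route $r$ that it bars.

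**Lemma 4.1** (realization of barring patterns). *Let $\varphi$ be regular and have a step, and let $0<\theta<1/2$. Consider a barring pattern in which each major pair has at most $1/\theta$ routes. There is a strongly connected network with these pairs and routes, with additional O-D pairs that have one route each, and with copies of $\varphi$ as its side constraints, such that:*

**(a)** *at every feasible flow, each major pair has an available route;*

**(b)** *at every feasible flow, each available route is open;*

**(c)** *at every feasible flow, a minor route is open if all routes that bar it are unused;*

**(d)** *a flow in $F$ is strictly feasible if no used route bars a used route.*

**Proof.** Let $z$ be the first zero of $\varphi$ on a line that exhibits a step, and let $e_i$ be the direction of the line. Then $z_i>0$, and for some $\ell>0$,

$$\varphi(z)=\varphi(z+\ell e_i)=0,\qquad\varphi(z-se_i)<0\quad(0<s\le z_i).$$

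Let $I=\{j\ne i\mid z_j>0\}$ and $e_I=\sum_{j\in I}e_j$. Put $d_1=\min\{\ell/2,z_i\}$. Choose $d_2>0$ so small that $d_2\le z_j$ for $j\in I$ and

$$\varphi\bigl(z-\tfrac12\theta d_1e_i+d_2e_I\bigr)<0.$$

Define

$$z^0=z-\tfrac12\theta d_1e_i-\theta d_2e_I,\qquad\psi(x,y)=\varphi(z^0+xd_1e_i+yd_2e_I).$$

Then $z^0\ge0$, and

$$\psi(0,1)<0,\qquad\psi(2,\theta)\le0,\qquad\psi(1,0)<0,\qquad\psi(x,y)>0\ \text{ if }x\ge\theta,\ y>\theta.\tag{4.1}$$

The first two inequalities follow from the choices of $d_2$ and $d_1$. In the third, the argument of $\varphi$ is at most $\sigma(z+\ell e_i)$ for some $\sigma<1$. In the fourth, it is at least $\sigma z$ for some $\sigma>1$. These two therefore follow from regularity.

Give each major pair the demand $d_1$ and each minor pair the demand $d_2$. Each pair has its own origin, and all have a common destination. Represent the routes by internally disjoint paths, and add a return link from the destination to each origin.

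Whenever $\nu$ bars $r$, introduce a copy of $\varphi$ on new links. Insert the link for argument $i$ in the interior of route $\nu$, and the links for the arguments in $I$ in the interior of route $r$. Obtain the links for the remaining arguments by subdividing a return link; these carry no flow. Each inserted link is the only link leaving its tail, so an O-D pair from its tail to its head has exactly one simple route. Use such pairs to supply the background flows $z^0$. The side constraint then reads $\psi(x_\nu,y_r)\le0$.

Each major pair has a route with share at least $\theta$, and the last inequality in (4.1) makes that route available. This proves (a). The second inequality proves (b), the first proves (c), and the first and third together prove (d). □

In these networks, the first link of each major or minor route carries the flow of that route alone. We may therefore prescribe affine route costs with positive constant terms. To do so, give all other links a sufficiently small constant cost $\zeta>0$, and assign the remainder of each route cost to its first link.

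We measure the distance from separability as follows. Let $V$ be the linear span of $F-F$.

**Definition 4.2** (interaction). *An affine cost mapping with Jacobian $J$ has* interaction at most $\kappa$ *if $\|u\|_J=(\sum_aJ_{aa}u_a^2)^{1/2}$ is a norm on $V$ and*

$$\Bigl|\sum_{a\ne b}J_{ab}u_av_b\Bigr|\le\kappa\|u\|_J\|v\|_J,\qquad\forall u,v\in V.$$

For $\kappa<1$, such a mapping is strongly monotone on $F$. Being Lipschitz continuous, it is then also co-coercive on $F$, which is the cost hypothesis in the stability results of [8].

**Theorem 4.3** (nonexistence under arbitrarily weak interaction). *Let $\varphi$ be regular and have a step, and let $0<\kappa<1$ and $\alpha\ge1$. There is a strictly feasible model, with copies of $\varphi$ as its side constraints and with affine costs of interaction at most $\kappa$, that has no $\alpha$-approximate Wardrop-type equilibrium.*

**Proof.** *The model.* Put

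$$w_l=\frac{\kappa}{20}\Bigl(\frac1l+\frac1{n-l}\Bigr)\quad(1\le l<n),\qquad W=\sum_{l=1}^{n-1}w_l=\frac{\kappa}{10}\sum_{l=1}^{n-1}\frac1l,$$

where $n\ge2$ is so large that $W>3\alpha$. Let $\Lambda=7\alpha$ and $\theta=\min\{1/W,\,1/(n\Lambda^2)\}$.

There are $2n$ minor routes, indexed modulo $2n$. The routes $r$ and $r+n$ form an O-D pair, so $y_r+y_{r+n}=1$. There is one major pair, whose $2n$ routes are also indexed modulo $2n$. Major route $\nu$ bars the minor routes $\nu+1,\dots,\nu+n-1$. Realize this pattern by Lemma 4.1. By part (d), the flow that uses only major route $0$ and the minor routes $n+1,\dots,2n$ is strictly feasible.

Minor route $r$ has cost $c_r$ and major route $\nu$ has cost $\lambda m_\nu$, where $\lambda>0$ is chosen below and

$$c_r=1+y_r+\sum_{l=1}^{n-1}w_ly_{r+l},\qquad m_\nu=1+x_\nu+\Lambda y_\nu+\Lambda^2\sum_{l=1}^{n-1}y_{\nu+l}.\tag{4.2}$$

*Absence of equilibria.* Suppose that a feasible flow satisfies (2.1). By Lemma 4.1(a), some major route $\nu$ is available. We may assume that $y_{\nu+n}>0$. Indeed, if $y_{\nu+n}=0$, then major route $\nu+1$ is available as well, and $y_{\nu+1+n}=1-y_{\nu+1}\ge1-\theta>0$.

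Major route $\nu$ is open, and $m_\nu\le3+\Lambda y_\nu$. The major routes that bar minor route $\nu$ are $\rho=\nu-l$ for $1\le l<n$. For each of them, minor route $\rho+n$ is barred by $\nu$, so $y_\rho\ge1-\theta\ge1/2$. Consequently,

$$m_\rho\ge\tfrac12\Lambda+\Lambda^2y_\nu>\alpha(3+\Lambda y_\nu)\ge\alpha m_\nu.$$

By (2.1), all these major routes are unused. Lemma 4.1(c) now shows that minor route $\nu$ is open. However, availability also gives

$$c_\nu\le2+\theta W\le3,\qquad c_{\nu+n}\ge1+(1-\theta)W\ge W>3\alpha.$$

Since minor route $\nu+n$ is used, this contradicts (2.1).

*The interaction.* A vector $u\in V$ is determined by the variations $\xi$ of the major shares and $\eta$ of the minor shares, where $\eta_{r+n}=-\eta_r$. By (4.2),

$$\|u\|_J^2=\lambda d_1\|\xi\|^2+d_2\|\eta\|^2,$$

with Euclidean norms on the right. If $v\in V$ corresponds to $(\xi',\eta')$, then

$$\sum_{a\ne b}J_{ab}u_av_b=d_2\,\eta^{\mathrm T}E\eta'+\lambda d_1\,\xi^{\mathrm T}M\eta'.\tag{4.3}$$

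Here $(E\eta')_r=\sum_lw_l\eta'_{r+l}$, and the matrix $M$ does not depend on $\lambda$.

The vectors with $\eta_{r+n}=-\eta_r$ are spanned, over the complex numbers, by the orthogonal Fourier vectors $(e^{\mathrm i\omega r})_r$ with $e^{\mathrm i\omega n}=-1$. On these, $E$ has the eigenvalues

$$\frac{\kappa}{20}\sum_{l=1}^{n-1}\frac{e^{\mathrm i\omega l}+e^{\mathrm i\omega(n-l)}}{l}=\frac{\mathrm i\kappa}{10}\sum_{l=1}^{n-1}\frac{\sin\omega l}{l}.$$

The last sum has modulus at most $1+\pi$. To see this, it suffices to take $0<\omega\le\pi$. The terms with $l\le1/\omega$ contribute at most $1$, and summation by parts bounds the rest by $\omega/\sin(\omega/2)\le\pi$.

The first term of (4.3) therefore has modulus at most $\frac\kappa2\|u\|_J\|v\|_J$. The second has modulus at most $\|M\|(\lambda d_1/d_2)^{1/2}\|u\|_J\|v\|_J$. For sufficiently small $\lambda$, the interaction is at most $\kappa$. □

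The weights $w_l$ exploit the contrast between bounded sine sums and the divergent harmonic series, a device going back to Fejér (see [16]). They make the network exponentially large in $\alpha/\kappa$.

If strong monotonicity is all that is required, a small network suffices. Take $n=2$ and any $w_1=W>3\alpha$. The nonexistence argument is unchanged, and $\eta^{\mathrm T}E\eta=0$, so the costs are strongly monotone on $F$ for small $\lambda$. This model has four copies of $\varphi$.

Once a step is present, it is also hard to recognize the individual models that have an equilibrium. In the next result, finitely many real constants that depend only on $\varphi$, $\kappa$ and $\alpha$ are regarded as given.

**Corollary 4.4** (hardness of deciding existence). *Fix $\varphi$, $\kappa$ and $\alpha$ as in Theorem 4.3. Consider models with copies of $\varphi$ as side constraints, affine costs of interaction at most $\kappa$, and a given strictly feasible flow. It is NP-hard to distinguish those that have a Wardrop-type equilibrium from those that have no $\alpha$-approximate one.*

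**Proof.** Given a 3-SAT formula, extend the pattern in the preceding proof as follows.

- Add a minor pair with routes *on* and *off*, costing $1+y_{\mathrm{on}}$ and $2+y_{\mathrm{off}}$.
- Give the original major pair an extra route $*$, which bars only *off* and costs $\lambda(1+x_*)/2$.
- For each variable, add a minor pair whose routes are its two literals.
- For each clause, add a major pair. It has one route for each literal of the clause, barring the opposite literal, and an escape route, barring *on*.

Each variable or clause route costs one plus its own share. The new costs are separable, so the interaction remains at most $\kappa$. Every major pair has at most $1/\theta$ routes, so Lemma 4.1 applies. The earlier strictly feasible flow extends by using *off* and all escape routes.

Suppose that the formula is unsatisfiable. If a feasible flow had $y_{\mathrm{on}}>\theta$, no escape route would be available. Each clause would then contain a literal with share at least $1-\theta>1/2$, and these literals would give a satisfying assignment. Hence $y_{\mathrm{off}}\ge1-\theta>\theta$, and $*$ is unavailable. One of the original major routes is therefore available, and the contradiction in Theorem 4.3 follows as before.

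Suppose that the formula is satisfiable. Fix $x_*=y_{\mathrm{on}}=1$, and give every original minor route the share $1/2$. All these pairs then use least-cost routes. By Lemma 4.1(d), a satisfying assignment gives a feasible completion for the variable and clause pairs. Among the feasible completions, minimize the Beckmann objective of those pairs. As in Proposition 2.4, the result is a Wardrop-type equilibrium. □

For separable costs an equilibrium exists, but a step can make every equilibrium nearly as inefficient as the bound in Proposition 2.4.

**Theorem 4.5** (the factor $p+1$ is sharp for every step). *Let $\varphi$ be regular and have a step, let $p\ge1$ be an integer, and let $\varrho<p+1$. There is a model with copies of $\varphi$ as side constraints, separable polynomial costs of degree at most $p$, and a strictly feasible flow $\bar f$, in which every Wardrop-type equilibrium satisfies $C(f)>\varrho\,C(\bar f)$.*

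**Proof.** Let $n\ge3$ and $\theta=1/n$. Take $n$ minor pairs with routes $j^+$ and $j^-$, and one major pair with routes $1,\dots,n$. Major route $\nu$ bars $j^-$ for $j<\nu$ and $j^+$ for $j>\nu$. Realize this pattern by Lemma 4.1, and let all routes $j^+$ end with one common link. This changes neither the route sets nor the side constraints.

The common link carries the flow $d_2Y$, where $Y=\sum_jy_{j^+}$. Give it the cost $\zeta+Y^p$, and give all other links constant costs, so that

$$c_{j^+}=1+Y^p,\qquad c_{j^-}=2+(j+1)^p,$$

and major route $\nu$ costs $\lambda(n+1-\nu)$.

At a Wardrop-type equilibrium, let $\nu$ be the available major route of largest index. It is open, so the dearer major routes $1,\dots,\nu-1$ are unused. These are the only routes that bar $\nu^+$, which is therefore open. Availability gives $Y\le\nu+n\theta=\nu+1$, so $c_{\nu^+}<c_{\nu^-}$ and $y_{\nu^-}=0$. If $\nu<n$, this makes route $\nu+1$ available, a contradiction. Hence $\nu=n$ and $Y\ge n-1$, so that

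$$C(f)\ge d_2(n-1)^{p+1}.$$

The flow $\bar f$ that uses only major route $1$ and the routes $j^-$ is strictly feasible. Choose $\lambda$ and $\zeta$ so small that the major pair and the background flows contribute at most $d_2$ to its cost. Then

$$C(\bar f)\le d_2\Bigl(1+2n+\frac{(n+2)^{p+1}}{p+1}\Bigr).$$

The ratio of the two bounds tends to $p+1$ as $n\to\infty$. □

We can now state the characterizations. A *$\varphi$-model* is a strictly feasible model all of whose side constraints are copies of $\varphi$.

**Theorem 4.6** (characterization by steps). *For a regular constraint function $\varphi$, the following are equivalent.*

**(a)** *The function $\varphi$ has no step.*

**(b)** *Every $\varphi$-model with continuous costs has a link queue equilibrium.*

**(c)** *For some $\kappa\in(0,1)$ and $\alpha\ge1$, every $\varphi$-model with affine costs of interaction at most $\kappa$ has an $\alpha$-approximate Wardrop-type equilibrium.*

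**(d)** *For some $\varrho<2$, every $\varphi$-model with separable affine costs has, for each strictly feasible $\bar f$, a Wardrop-type equilibrium with $C(f)\le\varrho\,C(\bar f)$.*

*When these statements hold, one can take $\varrho=4/3$.*

**Proof.** Theorem 3.2 gives (a) ⇒ (b), the implication (b) ⇒ (c) is immediate, and Theorem 4.3 gives (c) ⇒ (a). Corollary 3.3 gives (a) ⇒ (d) with $\varrho=4/3$, and Theorem 4.5 gives (d) ⇒ (a). □

The principle can also be characterized exactly as it is stated in [8], with unsaturated routes in place of open ones.

**Theorem 4.7** (characterization by transversality). *Let $\varphi$ be regular and continuously differentiable. Every $\varphi$-model has a feasible flow at which no used route is dearer than an unsaturated route of its O-D pair if and only if $\varphi$ is transversal.*

**Proof.** Sufficiency is Theorem 3.5. Suppose that $\varphi$ is not transversal. If it has a step, Theorem 4.3 applies, because open routes are unsaturated.

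Otherwise there are $z$, $i$ and $s>0$ with $\varphi(z)<0=\varphi(z+se_i)$, such that $z+se_i$ is the only zero on this line and $\partial\varphi(z+se_i)/\partial z_i=0$. Take one copy of $\varphi$ with background flows $z$. Add an O-D pair with demand $2s$ and two routes of constant cost: a cheap route that meets the constraint only in argument $i$, and a dear route that avoids it. The model is strictly feasible. At every feasible flow the cheap route carries at most $s$ and is unsaturated, while the dear route is used. □

The second case in this proof is only a failure of a constraint qualification. In the models of Theorem 4.3, by contrast, every feasible flow allows some travellers to make a feasible change to a much cheaper route.

## 5 Conclusions and further research

For strictly feasible models with nondecreasing side constraints, the Wardrop-type principle and the link queue interpretation of [8] extend well beyond convexity. They hold for all constraints without a step, and for transversal constraints the delay formula needs only the additional factor in (3.4). No regular constraint function with a step can be admitted, however weak the cost interactions and however coarse the approximation.

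The condition concerns one constraint function at a time, so it can be checked before the network and the costs are specified. It separates formulas that look similar: (1.2) always admits an equilibrium in a strictly feasible model, whereas the minimum capacity in (1.3) may destroy it. A step can be removed by adding a small positive multiple of each argument to $\varphi$. This changes which links count as blocked, however, and so changes where the model allows queues to form.

Two questions remain. Example 2.5 shows that stability against all feasible route changes requires more than the absence of steps, and we have not characterized the constraint functions that guarantee it. In addition, Theorem 3.2 rests on a fixed point argument. We do not know how efficiently its equilibrium can be computed when the costs are strongly monotone and a strictly feasible flow is given.
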